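\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Accuracy Proof for Convex Estimation from Nonlinear Observations\\ with Application to Bilinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bahmani's accuracy theorem for regression with \emph{difference of convex} nonlinearities via convex programming. The difficult part of the theorem is a uniform lower bound for a heavy-tailed empirical process. We prove this bound by one induction over the samples, in which a leave-one-out minimizer controls both the mean and the fluctuation of each step. The argument needs no truncation, smoothing, relative entropy, or ghost sample, and it invokes no contraction or concentration theorem. It gives the original error bound from fewer samples, with explicit constants. We also deduce the exact recovery guarantee for bilinear regression with Gaussian factors.
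\end{abstract}

\noindent\textbf{Keywords:} nonlinear regression, convex programming, leave-one-out analysis, bilinear regression.

\section{Introduction}\label{sec:intro}

Let $(f_i^+,f_i^-)$, $i=1,\dotsc,n$, be i.i.d.\ pairs of random differentiable convex functions on $\R^d$. An unknown vector $x_\star\in\R^d$ is to be estimated from these functions and the numbers
\begin{equation}\label{eq:model}
y_i=f_i^+(x_\star)-f_i^-(x_\star)+\xi_i\,,\qquad i=1,\dotsc,n\,,
\end{equation}
where the noise terms $\xi_i$ are arbitrary.

Bahmani \cite{Bah} introduced a convex program for this task and proved its accuracy by a PAC-Bayesian argument. Our purpose is to prove his main theorem, \cite[Theorem 1]{Bah}, by simpler means. The only probabilistic inequalities that our proof takes for granted are those of Jensen and Markov.

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, and $\otimes$ for the outer product.

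\subsection{Statistical assumptions}\label{ssec:assumptions}

The assumptions are those of \cite{Bah}. To state them, put
\[
u_i(x)=\tfrac12\bigl(\nabla f_i^+(x)+\nabla f_i^-(x)\bigr),\qquad
v_i(x)=\tfrac12\bigl(\nabla f_i^+(x)-\nabla f_i^-(x)\bigr),\qquad
\bar u(x)=\frac1n\sum_{i=1}^n u_i(x)\,.
\]
We abbreviate $v_i=v_i(x_\star)$, $q_i(h)=|\ip{v_i}{h}|$, and $q=q_1$.

\paragraph{Conditioning:}
Fix a nonempty subset $\mathcal S$ of the unit sphere of $\R^d$, and assume that
\begin{equation}\label{eq:lambda}
\lambda:=\inf_{h\in\mathcal S}\E q(h)>0\,.
\end{equation}
The quantity $\Lambda:=\sup_{h\in\mathcal S}\E q(h)$ is needed only for the comparison with \cite{Bah}.

\paragraph{Regularity:}
For some $\eta>1$, assume that
\begin{equation}\label{eq:regularity}
\sqrt{\E q^2(h)}\le\eta\,\E q(h)\quad\text{for all }h\in\R^d,
\qquad\text{and}\qquad
\Gamma:=\sqrt{\E\norm{v_1}^2}<\infty\,.
\end{equation}

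\paragraph{Approximation oracle:}
The estimator is given a vector $a_0$, which may depend on the data, such that for some $\varepsilon\in(0,1)$
\begin{equation}\label{eq:oracle}
\norm{a_0-\bar u(x_\star)}\le\frac{1-\varepsilon}{2}\,\lambda\,.
\end{equation}

\section{The estimator and the main results}\label{sec:results}

The estimator of \cite{Bah} is
\begin{equation}\label{eq:estimator}
\widehat x\in\argmax_x\ \ip{a_0}{x}-\frac1n\sum_{i=1}^n\ell_i(x)\,,
\qquad\text{where}\quad
\ell_i(x)=\max\{f_i^+(x)-y_i,\,f_i^-(x)\}\,.
\end{equation}
We derive its accuracy from Lemma \ref{lem:accuracy} and Proposition \ref{pro:master}, which are stated below and proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:lambda} and \eqref{eq:regularity}. Let $\varepsilon,\delta\in(0,1)$ and
\begin{equation}\label{eq:n}
n\ge64\,\varepsilon^{-2}\max\Bigl\{\eta^2\log\frac1\delta,\ \frac{\Gamma^2}{\lambda^2}\Bigr\}\,.
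\end{equation}
Then the following holds with probability at least $1-\delta$. Whenever $a_0$ satisfies \eqref{eq:oracle} and $\widehat x$ is a solution of \eqref{eq:estimator} with $\widehat x-x_\star\in\norm{\widehat x-x_\star}\,\mathcal S$, we have
\[
\norm{\widehat x-x_\star}\le\frac{2}{\lambda}\cdot\frac1n\sum_{i=1}^n|\xi_i|\,.
\]
\end{thm}

\begin{proof}
By \eqref{eq:n}, the two terms subtracted in \eqref{eq:master} below add up to at most $(2+\sqrt2)\varepsilon/8<\varepsilon/2$. Put $h=\widehat x-x_\star$. On the event of Proposition \ref{pro:master}, homogeneity of the $q_i$ and Lemma \ref{lem:accuracy} with $x_0=x_\star$ give
\[
\Bigl(1-\frac\varepsilon2\Bigr)\lambda\norm h\le\frac1n\sum_{i=1}^nq_i(h)\le\frac{1-\varepsilon}{2}\lambda\norm h+\frac1n\sum_{i=1}^n|\xi_i|\,.
\]
Rearranging proves the claim.
\end{proof}

Theorem 1 of \cite{Bah} has the same conclusion under the condition
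\[
n\ge C\max\Bigl\{\eta^2\log\frac2\delta,\ \frac{\Gamma^2}{\lambda\Lambda}\Bigr\}\frac{\Lambda^2}{\lambda^2}\,\eta^2\varepsilon^{-4}\,,
\]
with an unspecified absolute constant $C$. For $C=64$ this threshold exceeds the one in \eqref{eq:n} by a factor of at least $(\Lambda/\lambda)\eta^2\varepsilon^{-2}>1$. Thus Theorem \ref{thm:main} contains the original theorem in full.

The deterministic ingredient is a condensed form of the reduction in \cite[Lemma 1]{Bah}.

\begin{lem}\label{lem:accuracy}
Suppose that $f_i^+(x_0)-f_i^-(x_0)=f_i^+(x_\star)-f_i^-(x_\star)$ for all $i$. If $\widehat x$ solves \eqref{eq:estimator} and $h=\widehat x-x_0$, then
\[
\frac1n\sum_{i=1}^n|\ip{v_i(x_0)}{h}|\le\norm{a_0-\bar u(x_0)}\,\norm h+\frac1n\sum_{i=1}^n|\xi_i|\,.
\]
\end{lem}

The difficulty of the theorem lies in the probabilistic ingredient, and this is the part that we prove differently.

\begin{prop}\label{pro:master}
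Assume \eqref{eq:lambda} and \eqref{eq:regularity}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal S$ satisfies
\begin{equation}\label{eq:master}
\frac1n\sum_{i=1}^nq_i(h)\ge\Biggl(1-\frac{2\Gamma}{\lambda\sqrt n}-\eta\sqrt{\frac{2\log(1/\delta)}{n}}\Biggr)\E q(h)\,.
\end{equation}
\end{prop}

\subsection{Related work}

The program \eqref{eq:estimator} extends the anchored regression of Bahmani and Romberg \cite{BR}. Its analysis in \cite{Bah} follows the PAC-Bayesian approach of Audibert and Catoni \cite{AC} and Oliveira \cite{Oli}. The summands $q_i$ are truncated, the direction $h$ is smoothed by a Gaussian, and the variational inequality for relative entropy is applied. Two auxiliary lemmas, one of which uses Hoeffding's inequality, then control the effect of the smoothing. Finally, the truncation level and the Gaussian variance are balanced. None of these steps occurs here.

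A second route, mentioned in \cite{Bah}, goes through Rademacher complexity, as in the small-ball method \cite{KM}. Its classical form combines truncation, the bounded differences inequality, symmetrization, and contraction. The most economical form we know rests on recent work of Eshima, Esposito, and Paudice \cite{EEP}, who avoid truncation by deriving a one-sided concentration inequality from a tensorization theorem for relative entropy. Their risk bound \cite[Corollary 3.14]{EEP}, applied with $p=2$ to the losses $q(h)/\E q(h)$ and followed by the contraction inequality \cite[Theorem 4.12]{LT}, also yields \eqref{eq:master}.

Our contribution is therefore the proof of \eqref{eq:master}, not the inequality itself. The route just described still depends on three separately proved results: concentration about the mean, symmetrization with a ghost sample, and contraction. Below, one two-point comparison does the work of the last two, and the minimizer used in that comparison also gives the tail bound.

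\section{Main proofs}\label{sec:proofs}

The minimum of a random linear function of $h$ is easy to bound. We start from such a function and, in the manner of Lindeberg, exchange its terms one at a time for the terms $q_i(h)$. After normalization, each exchange raises the minimum by at least one on average.

Several ingredients are borrowed. Potentials made of past losses and twice a randomly signed future are used in online learning by Rakhlin, Shamir, and Sridharan \cite{RSS}; see also \cite{CS}. Averaging over one sign at a time is familiar from proofs of the contraction inequality \cite{LT}. Leave-one-out bounds and martingale decompositions are standard ways to control the fluctuations of extrema of empirical processes \cite{BLM,Mar}. The exponential estimate for nonnegative variables appears, for example, in \cite{Mau}. The step that we have not seen elsewhere is the pointwise comparison \eqref{eq:gain}, which passes directly from a signed linear term to an absolute value.

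\subsection{A leave-one-out proof of Proposition \ref{pro:master}}

\begin{proof}[Proof of Proposition \ref{pro:master}]
Let $\mathcal T=\{h/\E q(h):h\in\mathcal S\}$. Every $h\in\mathcal T$ satisfies
\[
\norm h\le1/\lambda\,,\qquad \E q(h)=1\,,\qquad \E q^2(h)\le\eta^2\,,
\]
and by homogeneity it suffices to prove \eqref{eq:master} on $\mathcal T$. We may assume that $\mathcal T$ is finite: along increasing finite subsets with dense union the events in question decrease, and the $q_i$ are continuous. Ties between minimizers are broken by a fixed ordering of $\mathcal T$.

Let $s_1,\dotsc,s_n$ be independent uniform signs, independent of the data, and set
\[
Z_k=\min_{h\in\mathcal T}\Bigl\{\sum_{i\le k}q_i(h)+2\sum_{i>k}s_i\ip{v_i}{h}\Bigr\}\,,\qquad k=0,\dotsc,n\,.
\]
We need a lower bound for $Z_n$. At the other end, $\E\norm{\sum_is_iv_i}^2=n\Gamma^2$ gives
\begin{equation}\label{eq:start}
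\E Z_0\ge-\frac2\lambda\,\E\Bigl\lVert\sum_{i=1}^ns_iv_i\Bigr\rVert\ge-\frac{2\Gamma\sqrt n}{\lambda}\,.
\end{equation}

\emph{One exchange.} Fix $k\ge1$. The sums defining $Z_{k-1}$ and $Z_k$ differ only in their $k$th term. Let $A(h)$ be the sum of the other terms. Let $h^\circ$ minimize $A$ over $\mathcal T$, and let $h'$ minimize $A+q_k$, so that $Z_k=A(h')+q_k(h')$. None of these objects depends on $s_k$. Since $q_k\ge0$,
\begin{equation}\label{eq:sandwich}
0\le Z_k-A(h^\circ)\le q_k(h^\circ)\,.
\end{equation}
Choose a value of $s_k$ for which $s_k\ip{v_k}{h^\circ}=-q_k(h^\circ)$. Test the minimum $Z_{k-1}$ at $h^\circ$ for this value, and at $h'$ for the opposite value. As $A(h^\circ)\le A(h')$, we get, respectively,
\[
Z_{k-1}\le A(h')-2q_k(h^\circ)\qquad\text{and}\qquad Z_{k-1}\le A(h')+2q_k(h')\,.
\]
The average of these two bounds is
\begin{equation}\label{eq:gain}
\E_{s_k}Z_{k-1}\le Z_k-q_k(h^\circ)\,.
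\end{equation}

\emph{Iteration.} Let $\E_k$ denote conditional expectation given $v_1,\dotsc,v_k$, and put $\Phi_k=\E_kZ_k$. Thus $\Phi_0=\E Z_0$ and $\Phi_n=Z_n$. Because $v_k$ is independent of $(v_1,\dotsc,v_{k-1},A,h^\circ)$,
\[
\E_{k-1}q_k(h^\circ)=1\,,\qquad \E_{k-1}q_k^2(h^\circ)\le\eta^2\,,\qquad \E_kA(h^\circ)=\E_{k-1}A(h^\circ)\,.
\]
Hence \eqref{eq:gain} gives $\E_{k-1}\Phi_k\ge\Phi_{k-1}+1$. By \eqref{eq:sandwich} and Jensen's inequality, the variable $W=\E_k(Z_k-A(h^\circ))$ satisfies $W\ge0$ and $\E_{k-1}W^2\le\eta^2$. Let $\theta>0$. Since $e^{-w}\le1-w+w^2/2$ for $w\ge0$,
\[
\E_{k-1}e^{-\theta W}\le1-\theta\,\E_{k-1}W+\tfrac12\theta^2\eta^2\le\exp\bigl(-\theta\,\E_{k-1}W+\tfrac12\theta^2\eta^2\bigr)\,.
\]
The difference $\Phi_k-W=\E_{k-1}A(h^\circ)$ depends only on $v_1,\dotsc,v_{k-1}$. Multiplying by $e^{-\theta(\Phi_k-W)}$ therefore yields
\[
\E_{k-1}e^{-\theta\Phi_k}\le\exp\bigl(-\theta\,\E_{k-1}\Phi_k+\tfrac12\theta^2\eta^2\bigr)\le e^{-\theta\Phi_{k-1}}\,e^{-\theta+\theta^2\eta^2/2}\,.
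\]
By induction, $\E e^{-\theta(Z_n-n-\E Z_0)}\le e^{n\theta^2\eta^2/2}$. For $r>0$, Markov's inequality with $\theta=r/(n\eta^2)$ now shows that
\[
\mathbb P\bigl(Z_n<n+\E Z_0-r\bigr)\le e^{-r^2/(2n\eta^2)}\,.
\]
Take $r=\eta\sqrt{2n\log(1/\delta)}$, insert \eqref{eq:start}, and divide by $n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:accuracy}}

\begin{proof}[Proof of Lemma \ref{lem:accuracy}]
By \eqref{eq:model} we have $f_i^+(x_0)-y_i=f_i^-(x_0)-\xi_i$. Bounding each convex function $f_i^\pm$ below by its tangent at $x_0$, whose gradient is $u_i(x_0)\pm v_i(x_0)$, we obtain
\begin{align*}
\ell_i(\widehat x)&\ge f_i^-(x_0)+\ip{u_i(x_0)}{h}+|\ip{v_i(x_0)}{h}|-\max\{\xi_i,0\}\,,\\
\ell_i(x_0)&=f_i^-(x_0)+\max\{-\xi_i,0\}\,.
\end{align*}
Subtract, average over $i$, and use the optimality of $\widehat x$:
\[
\ip{a_0}{h}\ge\frac1n\sum_{i=1}^n\bigl(\ell_i(\widehat x)-\ell_i(x_0)\bigr)\ge\ip{\bar u(x_0)}{h}+\frac1n\sum_{i=1}^n|\ip{v_i(x_0)}{h}|-\frac1n\sum_{i=1}^n|\xi_i|\,.
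\]
The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Application to bilinear regression}\label{sec:bilinear}

The same two ingredients also give the exact recovery result \cite[Theorem 2]{Bah}. Split each $x\in\R^d$ into blocks $x^{(1)}\in\R^{d_1}$ and $x^{(2)}\in\R^{d_2}$. For independent standard Gaussian vectors $a_i^{(1)}$ and $a_i^{(2)}$, let
\[
f_i^\pm(x)=\tfrac14\bigl(\ip{a_i^{(1)}}{x^{(1)}}\pm\ip{a_i^{(2)}}{x^{(2)}}\bigr)^2\,.
\]
The difference $f_i^+(x)-f_i^-(x)=\ip{a_i^{(1)}}{x^{(1)}}\ip{a_i^{(2)}}{x^{(2)}}$ is invariant under the maps $D_tx=(tx^{(1)},t^{-1}x^{(2)})$, $t\ne0$. Following \cite{Bah}, we take $\norm{x_\star^{(1)}}=\norm{x_\star^{(2)}}>0$, write $x_\star^-=(x_\star^{(1)},-x_\star^{(2)})$, and choose
\[
\mathcal S=\bigl\{h:\ \norm h=1,\ |\ip{h}{x_\star^-}|\le\tfrac12\norm{x_\star}\bigr\}\,.
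\]
Multiplying $x_\star$ and $a_0$ by a positive constant multiplies $\widehat x$ and $\lambda$ by the same constant in the noiseless problem, so we assume that $\norm{x_\star}=1$.

\subsection{Quantifying \texorpdfstring{$\lambda$, $\Gamma$, and $\eta$}{lambda, Gamma, and eta}}

With $B=h^{(1)}\otimes x_\star^{(2)}+x_\star^{(1)}\otimes h^{(2)}$ we have $q(h)=\frac12|\ip{a_1^{(1)}}{Ba_1^{(2)}}|$. Therefore
\begin{align*}
\E q^2(h)&=\tfrac14\norm B_{\mathrm F}^2=\tfrac18\bigl(\norm h^2+\ip{h}{x_\star}^2-\ip{h}{x_\star^-}^2\bigr)\,,\\
\E q^4(h)&=\tfrac3{16}\E\norm{Ba_1^{(2)}}^4\le\tfrac9{16}\norm B_{\mathrm F}^4=9\bigl(\E q^2(h)\bigr)^2\,.
\end{align*}
Summing the first line over an orthonormal basis gives $\Gamma^2=d/8$. H\"older's inequality $(\E q^2)^3\le(\E q)^2\,\E q^4$ shows that we may take $\eta=3$. Finally, $\E q^2\ge3/32$ on $\mathcal S$, and $x_\star\in\mathcal S$, so
\[
1/10\le\lambda\le\E q(x_\star)=1/\pi\,.
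\]

\subsection{Accuracy guarantee}

Here we use one published fact \cite[Corollary 5.35]{Ver}: for $n\ge m$ and $r\ge0$, with probability at least $1-2e^{-r^2/2}$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+r$ of $\sqrt n$. As in \cite{Bah}, we first localize $\widehat x$ and then move the reference point to an equivalent one. We choose this point by an explicit formula.

\begin{thm}[bilinear regression]\label{thm:bilinear}
There is an absolute constant $C$ with the following property. Suppose that the observations are noiseless and $n\ge C\max\{d,\log(8/\delta)\}$. Then, with probability at least $1-\delta$, whenever \eqref{eq:oracle} holds with $\varepsilon\in[7/8,1)$, every solution of \eqref{eq:estimator} equals $D_tx_\star$ for some $t>0$.
\end{thm}

\begin{proof}
Let $H$ be block diagonal with blocks $\frac1{2n}\sum_ia_i^{(j)}\otimes a_i^{(j)}$, $j=1,2$. Then $\frac1{2n}\sum_i(f_i^++f_i^-)(x)=\frac12\ip{x}{Hx}$ and $\bar u(x)=Hx$. For large $C$, the quoted fact and Proposition \ref{pro:master} show that, with probability at least $1-\delta$,
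\begin{equation}\label{eq:event}
\tfrac25I\preceq H\preceq\tfrac35I
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nq_i(h)\ge\tfrac34\lambda\norm h\quad\text{for all }h\perp x_\star^-\,.
\end{equation}
We work on this event. Put $b=a_0-Hx_\star$ and $\rho=\norm{\widehat x-x_\star}$, so that $\norm b\le\lambda/16$. We have $\ell_i\ge\frac12(f_i^++f_i^--y_i)$, with equality at $x_\star$. Optimality of $\widehat x$ thus gives
\[
\ip{b}{\widehat x-x_\star}\ge\tfrac12\ip{\widehat x-x_\star}{H(\widehat x-x_\star)}\ge\rho^2/5\,,
\]
whence $\rho\le5\norm b\le5/(16\pi)<1/10$.

Let $\alpha_j=2\ip{\widehat x^{(j)}}{x_\star^{(j)}}$. Then $\alpha_j\ge1-\sqrt2\rho>1/2$ and $|\alpha_1-\alpha_2|=2|\ip{\widehat x-x_\star}{x_\star^-}|\le2\rho$. So $t=\sqrt{\alpha_1/\alpha_2}$ satisfies $t^{\pm2}\le1+4\rho$, and hence $|t^{\pm1}-1|\le2\rho$. Set $x_0=D_tx_\star$ and $h=D_{1/t}(\widehat x-x_0)$. Then
\[
\ip{h}{x_\star^-}=\tfrac12(\alpha_1/t-t\alpha_2)=0\,,\qquad \norm{\widehat x-x_0}\le\tfrac65\norm h\,,
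\]
and
\[
\norm{a_0-Hx_0}\le\norm b+\tfrac35\cdot2\rho\le7\norm b<\lambda/2\,.
\]
Invariance under $D_t$ gives $\ip{v_i(x_0)}{\widehat x-x_0}=\ip{v_i}{h}$. Lemma \ref{lem:accuracy} and \eqref{eq:event} now yield $\frac34\lambda\norm h\le\frac35\lambda\norm h$. Therefore $h=0$ and $\widehat x=D_tx_\star$.
\end{proof}

\end{document}
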